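\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\gaus}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}

\title{Reliable Learning of Convex Sets under Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Ren and Zarifis showed that Gaussian halfspaces can be reliably learned with a dimension exponent that depends on the bias of the optimal halfspace and not on the accuracy. We ask which property of halfspaces is responsible, and show that convexity of the positive region suffices. We give a positive reliable learner for all convex sets of intrinsic dimension $k$ in $\R^d$, including intersections of $k$ halfspaces, with complexity
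\[ d^{\poly(k)/\alpha^2}\;2^{\poly(k/\alpha)}\;(1/\eps)^{O(k)}\;, \]
where $\alpha$ is the mass of the optimal set and $\eps$ is the excess error. For constant $k$ and $\alpha$ this is $\poly(d/\eps)$. The previous bound was $d^{\tilde O(1/\eps^2)}$, even for two halfspaces. We also prove Statistical Query lower bounds. The exponent $\Omega(1/\alpha^2)$ is necessary already for slabs. For a union of two convex sets the agnostic exponent $\Omega(1/\eps^2)$ returns, even when the optimal set has constant bias.
\end{abstract}

\section{Introduction}

In the reliable agnostic model of Kalai, Kanade and Mansour~\cite{KKM12}, a learner must make almost no false positive errors, and must find almost as many positive examples as the best concept that makes none. Geometrically, the learner competes with the largest region of a given shape that contains no negative examples. Outside that region the labels are arbitrary. Here we study the case where the shape is convex and the examples are Gaussian.

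We identify a classifier with the set $H\subseteq\R^d$ on which it predicts $+1$, and write $\gamma$ for the standard Gaussian measure. The false positive and false negative errors are $R_+(H)=\pr[x\in H\wedge y=-1]$ and $R_-(H)=\pr[x\notin H\wedge y=1]$.

\begin{definition}[Positive Reliable Learning]
Let $\mathcal C$ be a class of subsets of $\R^d$, and let $D$ be a distribution of $(x,y)\in\R^d\times\{\pm1\}$ with $x\sim\gaus_d=\gaus(0,I)$. A set $K$ is \emph{clean} if $R_+(K)=0$. Let $\opt$ be the infimum of $R_-(K)$ over clean $K\in\mathcal C\cup\{\emptyset\}$. A hypothesis $H$, not necessarily in $\mathcal C$, is \emph{$\eps$-reliable} with respect to $\mathcal C$ if $R_+(H)\le\eps$ and $R_-(H)\le\opt+\eps$.
\end{definition}

Reliable learning reduces to agnostic learning~\cite{KKM12}, which for Gaussian halfspaces has Statistical Query (SQ) complexity $d^{\Theta(1/\eps^2)}$~\cite{KKMS08,DKN10,DKPZ21}. Diakonikolas, Ren and Zarifis~\cite{DRZ24} showed that this reduction is wasteful. If the optimal halfspace has bias $\alpha$, their learner depends on the dimension as $d^{O(\log(1/\alpha))}$. For constant $\alpha$ it is polynomial in $d$ and quasi-polynomial in $1/\eps$.

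Their exponent has two separate features: it is logarithmic, and it depends on $\alpha$ instead of $\eps$. The first was recently extended by Diakonikolas, Iakovidis, Kane and Ma~\cite{DIKM26}, who obtain the exponent $O(\log(k/\eps))$ for unions of $k$ halfspaces. The second does not seem to have been studied for other classes. It is surprising, because a learner with excess error $\eps$ cannot simply ignore a piece of the optimal region of mass $2\eps$, and such a piece can be invisible to low-degree moments.
\begin{center}
\emph{For which concepts is the dimension exponent of reliable learning\\ governed by the size of the optimal concept, and not by the accuracy?}
\end{center}
We show that this holds for all low-dimensional convex sets, and that it fails for the simplest non-convex classes.

\begin{definition}[Convex Sets of Intrinsic Dimension $k$]
For $1\le k\le d$, the class $\K_{d,k}$ consists of the sets $\{x:U^\top x\in K_0\}$, where $U\in\R^{d\times k}$ has orthonormal columns and $K_0\subseteq\R^k$ is closed and convex.
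\end{definition}

This class contains all intersections of $k$ halfspaces. For $k=1$ it contains the halfspaces and the slabs $\{x:t_1\le\langle u,x\rangle\le t_2\}$.

\begin{theorem}[Main Result]\label{thm:main}
Let $D$ be a distribution on $\R^d\times\{\pm1\}$ with marginal $\gaus_d$, and let $\eps\in(0,1/2)$. Let $\alpha^*$ be the supremum of $\gamma(K)$ over clean $K\in\K_{d,k}$, and let $\alpha=\max(\alpha^*,\eps)$. There is an algorithm that, given $k$, $\eps$ and samples from $D$, with probability at least $9/10$ halts in time
\[ N=d^{\poly(k)/\alpha^2}\;2^{\poly(k/\alpha)}\;(1/\eps)^{O(k)} \]
and returns a hypothesis that is $\eps$-reliable with respect to $\K_{d,k}$. The hypothesis can be evaluated in time $N$.
\end{theorem}

The best previous bound we know for this problem comes from agnostic learning and is $d^{\tilde O(\sqrt k/\eps^2)}$~\cite{KOS08,PSW26}. Even for an intersection of two halfspaces with constant mass, no exponent independent of $\eps$ was known. Theorem~\ref{thm:main} gives time $\poly(d/\eps)$ whenever $k$ and $\alpha$ are constant.

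Our second result concerns the exponent $1/\alpha^2$ and the role of convexity.

\begin{theorem}[SQ Lower Bounds]\label{thm:lb}
Let $\alpha,\eps$ be at most a small absolute constant, and let $d$ be sufficiently large in terms of them. In each case below, an $\eps$-reliable SQ learner under $\gaus_d$ needs either $2^{d^{\Omega(1)}}$ queries or a query of tolerance $d^{-\Omega(n)}$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Slabs, when a clean slab of mass $\alpha\ge4\eps$ is promised: $n=1/\alpha^2$.
\item Unions of a halfspace and a slab, when the optimal mass lies in $[1/2,3/4]$: $n=1/\eps^2$.
\item Unions of two halfspaces, when the optimal mass lies in $[1/2,3/4]$: $n=\log(1/\eps)$.
\end{enumerate}
\end{theorem}

For fixed $k$, part (i) matches the exponent of $d$ in Theorem~\ref{thm:main} up to a constant factor. The hard sets in part (ii) are star-shaped, and those in part (iii) have convex complements, so neither property can replace convexity. The factor $(1/\eps)^{O(k)}$ also has the right form: with noiseless labels in $\R^k$, the classical construction by disjoint caps~\cite{Dud74} already forces $\Omega_k(\eps^{-(k-1)/2})$ samples. We note that our learner is improper, and that for the subclass of halfspaces the exponent of~\cite{DRZ24} has a better dependence on $\alpha$.

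\subsection{Overview of Techniques}

Every hypothesis satisfies
\begin{equation}\label{eq:id}
R_-(H)=\pr[y=1]-\gamma(H)+R_+(H)\;.
\end{equation}
We therefore need an almost clean set that is almost as \emph{large} as the optimal set $K$. It need not be close to $K$, and our algorithm relies on this freedom.

\paragraph{Reliable Learning Algorithm}
We write $\gaus_d$ as a mixture of narrower Gaussians, called cells, by revealing noisy linear measurements of $x$. Let $m$ be the mass of $K$ in a random cell. The quantity $\Delta=\E[m(1-m)]$ measures how much the cells leave undecided about $K$. The argument has three steps.

First, with polynomials of degree $\poly(k)/\delta^2$ we build an almost clean set $H$ that misses about $\min(m,\delta(1-m))$ of $K$ in each cell. The tool is a maximum-margin polynomial that separates the negative examples from the Gaussian. If the margin is large, the polynomial cuts off all these examples at little cost. If it is small, the polynomial reveals a direction on which $K$ depends, with correlation independent of $\eps$ and $d$. This step alone would require $\delta\approx\eps$.

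Second, convexity of $K$ makes $m$ a log-concave function of the center of the cell. We deduce that the total mass missed is $O(\sqrt{\delta/\alpha})\cdot\Delta$. For $\delta=\alpha/\poly(k)$ this is a small fraction of $\Delta$, however small $\Delta$ is.

Third, either $H$ is nearly as large as $K$ and we are done, or $\gamma(H\setminus K)\le\gamma(K\setminus H)$. In the latter case $H$ approximates $K$ much better than the cells do. Since we can evaluate $H$ at any point, we can extract from it a measurement that gives $\Omega(1)$ further bits about the $k$ relevant coordinates of $x$. This can happen only $O(k\log(k/\eps))$ times, and each time the cost grows by a constant factor.

\paragraph{SQ Lower Bound}
As in~\cite{DKPZ21,DRZ24}, duality gives labels that are clean on a set of mass $a$ and uncorrelated with low-degree polynomials. For a slab the degree is $\Omega(1/a^2)$. If unions are allowed, a hidden set of mass $\Theta(\eps)$ can be placed next to a visible clean halfspace.

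\paragraph{Technical Comparison with Prior Work}
The idea that a clean region forces a low-degree signal in the negative examples is from~\cite{DRZ24}. Random walks whose steps cannot be verified appear there and in~\cite{DKKTZ22}. Recursively splitting a cell along a direction of moment discrepancy is the basis of~\cite{DKM26,DIKM26}. The moments of a class of mass $\eps$ can have norm $\log^{\Theta(n)}(1/\eps)$ in degree $n$, which leads to quasi-polynomial search in these approaches. We avoid this by using the reweighting of the negative examples whose moments are smallest. The second and third steps above, which remove $\eps$ from the degree, appear to be new.

Several other tools are borrowed. Our cells use the Gaussian rejection sampling of~\cite{DKS18}, and form a discrete version of stochastic localization~\cite{Eld13}. Directions are read off a polynomial as in~\cite{DKKTZ21}. Lemma~\ref{lem:poly} combines the mollification method of~\cite{DKN10} with one-sided band-limited approximation in the spirit of~\cite{CGT11}. Lemma~\ref{lem:chow} is a version of known results~\cite{Vem10,DS21}.

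\subsection{Related Work}

Kanade and Thaler~\cite{KT14} use one-sided polynomial approximation for distribution-free reliable learning. The closest work to ours is~\cite{DIKM26}. It handles marginals that are only smooth with respect to the Gaussian, and its application to convex concepts treats the opposite side, where the clean region is the \emph{complement} of a convex set. Its general exponent is the number of moments needed to detect a clean set of mass about $\eps$. For slabs this number is $\Omega(1/\eps^2)$, by Lemma~\ref{lem:match}. For ordinary classification error, \cite{DKM26,DIKM26} obtain exponents independent of $\eps$ by allowing error $(1+c)\opt+\eps$. Our guarantee has no such factor.

\subsection{Preliminaries}

We assume $d\ge2$. We use real arithmetic, and treat Gaussian sampling, eigendecomposition and convex quadratic programming as polynomial-time primitives. Logarithms are natural. The norm $\|\cdot\|$ is Euclidean for vectors, spectral for matrices, and that of $L^2(\gamma)$ for functions. We write $\Phi$ for the cdf of $\gaus_1$, $B(x,r)$ for a closed ball, and $P_W$ for the orthogonal projection onto $W$. A set is a \emph{cylinder over $W$} if membership of $x$ depends only on $P_Wx$.

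We use the following standard facts.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem).
\item $\gamma(K+B(0,r))\ge\Phi(\Phi^{-1}(\gamma(K))+r)$ (Gaussian isoperimetry).
\item An $L$-Lipschitz function of $\gaus_d$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$. In particular, $\pr_{g\sim\gaus_k}[\|g\|>\rho]\le e^{-\rho^2/8}$ for $\rho\ge2\sqrt k$.
\item A quadratic polynomial $q\neq0$ satisfies $\gamma(|q|\ge t\|q\|)\le e^{-t/e}$ for $t\ge2e$ (hypercontractivity).
\item A closed convex set with $\gamma(K)\ge\Phi(r)$, $r>0$, contains $B(0,r)$ (by hyperplane separation).
\end{itemize}

\begin{fact}[\cite{Bal93}]\label{fact:ball}
For convex $K\subseteq\R^k$, the points within distance $u$ of $\partial K$ have Gaussian measure at most $8k^{1/4}u\le8ku$.
\end{fact}

Taking $u=\sqrt\tau\le1$ and using Markov's inequality, we get for $X\sim\gaus_k$ and any jointly distributed $Y$ that
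\begin{equation}\label{eq:perturb}
\E\|Y\|^2\le k\tau^2\quad\Longrightarrow\quad\pr[\ind_K(X)\ne\ind_K(X+Y)]\le9k\sqrt\tau\;.
\end{equation}
For closed convex $K$, the set $K^{-u}=\{x:B(x,u)\subseteq K\}$ is closed and convex. The following relative version of Fact~\ref{fact:ball} is proved in Appendix~\ref{app:prelims}.

\begin{lemma}\label{lem:boundary}
Let $K\in\K_{d,k}$ and $\kappa,\beta\in(0,1]$. If $u\le\kappa/(80(k+\log(1/\beta)))$, then $\gamma(K\setminus K^{-u})\le\kappa(1-\gamma(K))+\beta$.
\end{lemma}

\section{Algorithm for Reliably Learning Convex Sets}\label{sec:alg}

This section proves Theorem~\ref{thm:main}. Sections~\ref{ssec:sep} and~\ref{ssec:local} carry out the first step of the overview, Section~\ref{ssec:convex} the second, and Section~\ref{ssec:walk} the third. Two self-contained lemmas are proved in Appendix~\ref{app:alg}.

\subsection{Finding a Large Region or a Non-Trivial Direction}\label{ssec:sep}

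Our basic subroutine works on an arbitrary finite set of points.

\begin{proposition}\label{prop:sep}
For $\delta\in(0,1/4]$ there are $n=\poly(k)/\delta^2$, $\zeta=\poly(\delta/k)$ and an algorithm with the following guarantee. Given a finite $S\subset\R^d$, it runs in time $\poly(|S|,d^n)$. It returns a list of $b=\lceil2k/\zeta\rceil$ unit vectors and a region $R$, disjoint from $S$, that is a union of two polynomial threshold sets of degree at most $n$. Let $K$ be any closed convex cylinder over a subspace $W$ with $\dim W\le k$, $K\cap S=\emptyset$ and $\gamma(K)\ge\delta$. Then
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $1-\gamma(R)\le\delta(1-\gamma(K))$, or
\item some $v$ in the list has $\|P_Wv\|^2\ge\zeta$.
\end{enumerate}
\end{proposition}

The next lemma takes the place of the sign-matching polynomial of~\cite{DKKTZ22,DRZ24}.

\begin{lemma}[One-Sided Polynomial]\label{lem:poly}
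Let $K\subseteq\R^k$ be closed and convex, with $m=\gamma(K)\in[\delta,1-e^{-4k}]$. There is a polynomial $p$ of degree at most $n=O(k^7/\delta^2)$ such that $p\ge1$ outside $K$, $\E p\le1-m/4$, and $\|p\|^2\le25(1-m)$.
\end{lemma}

The lemma also holds, with the same parameters, in dimension less than $k$: add dummy coordinates and then average $p$ over them.

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
If $S=\emptyset$, return $R=\R^d$. Otherwise, for $j\in\{2,n\}$, let $\mathcal P_j\subset L^2(\gamma)$ be the space of mean-zero polynomials of degree at most $j$. For $x\in S$, let $e_x\in\mathcal P_j$ represent evaluation at $x$; its coordinates are the values at $x$ of the orthonormal Hermite polynomials. Let $q_j$ be the point of minimum norm in the convex hull of $\{e_x:x\in S\}$. By optimality, $q_j(x)=\langle q_j,e_x\rangle\ge\|q_j\|^2$ for all $x\in S$. Hence $S$ is disjoint from
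\[ R=\{q_2<\|q_2\|^2\}\cup\{q_n<\|q_n\|^2\}\;. \]
For each $q_j\ne0$, form the matrix $M_j=\E[\nabla q_j\nabla q_j^\top]/\E\|\nabla q_j\|^2$, which has trace one. From an orthonormal eigenbasis of $M_j$, list the vectors with eigenvalue at least $\zeta/k$, where $\zeta=\delta^3/(800kn)$. Pad the list to length $b$.

Let $m=\gamma(K)$, and suppose that (a) fails. Then $S\ne\emptyset$, so $m<1$, and
\begin{equation}\label{eq:fail}
\gamma(q_j\ge\|q_j\|^2)>\delta(1-m)\qquad\text{for }j\in\{2,n\}\;.
\end{equation}
Let $q_j^W=\E[q_j\mid P_Wx]$. If $p$ has degree at most $j$ and depends only on $P_Wx$, then
\begin{equation}\label{eq:signal}
\|q_j^W\|\,\|p-\E p\|\ge\langle q_j,p-\E p\rangle\ge\min_{x\in S}p(x)-\E p\;,
\end{equation}
because $q_j$ is a convex combination of the $e_x$.

\emph{Case $1-m\ge e^{-4k}$.} Lemma~\ref{lem:poly} and \eqref{eq:signal} give $\|q_n^W\|^2\ge m^2/(400(1-m))$. Chebyshev's inequality and \eqref{eq:fail} give $\|q_n\|^2\le1/(\delta(1-m))$. So $\|q_n^W\|^2/\|q_n\|^2\ge\delta^3/400$.

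\emph{Case $1-m<e^{-4k}$.} Let $r=\Phi^{-1}(m)$. Since $1-\Phi(s)\ge e^{-s^2}$ for $s\ge2$, we have $r\ge2\sqrt k$ and $1-m\ge e^{-r^2}$. As $K\supseteq B(0,r)$, the polynomial $p=\|P_Wx\|^2$ is at least $r^2$ on $S$. Its mean is at most $k$ and its variance at most $2k$, so \eqref{eq:signal} gives $\|q_2^W\|\ge r^2/(2\sqrt k)$. The tail bound for quadratics and \eqref{eq:fail} give $\|q_2\|\le e(r^2+\log(1/\delta))\le3r^2/\delta$. So $\|q_2^W\|^2/\|q_2\|^2\ge\delta^2/(36k)$.

In both cases some $q_j\ne0$ has $\|q_j^W\|^2\ge2n\zeta\|q_j\|^2$. The Hermite expansion gives $\E\|P_W\nabla q_j\|^2\ge\|q_j^W\|^2$ and $\E\|\nabla q_j\|^2\le n\|q_j\|^2$. Thus the eigenpairs $(\lambda_i,v_i)$ of $M_j$ satisfy $\sum_i\lambda_i\|P_Wv_i\|^2\ge2\zeta$. Since $\sum_i\|P_Wv_i\|^2\le k$, the unlisted vectors contribute at most $\zeta$. Since $\sum_i\lambda_i=1$, a listed vector satisfies (b).
\end{proof}

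\subsection{Localizing around a Test Point}\label{ssec:local}

A \emph{cell} is an invertible affine map $\phi(g)=z+Ag$, which we think of as the Gaussian $\gaus(z,AA^\top)$. Let $D_\phi$ be the law of $(g,y)$, where $g\sim\gaus_d$ and $y$ follows the conditional law of the label at $\phi(g)$ under $D$. If $K\in\K_{d,k}$ is clean for $D$, then $\phi^{-1}(K)$ belongs to $\K_{d,k}$ and is clean for $D_\phi$.

Given a point $x$ and a unit vector $v$, we \emph{refine $\phi$ along $v$} as follows. Draw a fresh $\xi\sim\gaus_1$, form the \emph{observation} $o=\langle v,\phi^{-1}(x)\rangle+\xi$, and pass to the cell with
\[ z'=z+\tfrac o2Av\;,\qquad A'=A\big(I-(1-2^{-1/2})vv^\top\big)\;. \]
For the analysis, fix $K=\{x:U^\top x\in K_0\}$. Let $W_\tau(A)$ be the span of the right singular vectors of $U^\top A$ with singular value at least $\tau$. These are the relevant directions that have not yet been resolved to precision $\tau$.

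\begin{lemma}[Properties of Cells]\label{lem:cells}
Let $(x,y)\sim D$. Start from the identity cell and refine $t$ times. Suppose that each direction depends only on earlier observations and on auxiliary randomness independent of $(x,y)$ and of the noises $\xi$. Let $\phi(g)=z+Ag$ be the result.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The observations are i.i.d.\ $\gaus(0,2)$, and $\|A\|\le1$. Given the observations and the auxiliary randomness, $(\phi^{-1}(x),y)\sim D_\phi$.
\item A sample from $D_\phi$ can be drawn using an expected number $L_\phi=2^{t/2}\exp(\sum_io_i^2/4)$ of samples from $D$. Moreover, $\pr[L_\phi>4^t/\beta^2]\le\beta$ for all $\beta>0$.
\item For $\tau\le1/2$, at most $(12k/\zeta)\log(1/\tau)$ of the refinements have $\|P_{W_\tau(A)}v\|^2\ge\zeta$, where $A$ denotes the matrix just before the refinement.
\end{enumerate}
\end{lemma}

\begin{proof}
For $g\sim\gaus_d$ we have $o\sim\gaus(0,2)$, and given $o$ the law of $g$ is $\gaus(ov/2,\,I-vv^\top/2)$. Also $o$ is independent of $y$ given $g$. Part (i) follows by induction.

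By Bayes' rule, one refinement multiplies the density by $\sqrt2\exp(o^2/4-(o-\langle v,g\rangle)^2/2)$. So the density of the cell with respect to $\gamma$ is at most $L_\phi$, and rejection sampling applies. Since $\E\sqrt{L_\phi}=2^{3t/4}$, Markov's inequality gives (ii).

For (iii), let $B=U^\top A$. A refinement subtracts $\frac12Bvv^\top B^\top$ from $BB^\top$. It therefore multiplies $\det(BB^\top+\tau^2I)$ by
\[ 1-\tfrac12v^\top B^\top(BB^\top+\tau^2I)^{-1}Bv\le1-\tfrac14\|P_{W_\tau(A)}v\|^2\;. \]
The determinant starts at $(1+\tau^2)^k$ and is never less than $\tau^{2k}$. The ratio of these numbers is at most $\tau^{-3k}$.
\end{proof}

Now fix a sequence $\mathbf v=(v_1,\dots,v_i)$ of unit vectors, and refine the identity cell along them in order. We call the result $\phi_0(g)=z+Ag$ the \emph{root cell}. The matrix $A=A_{\mathbf v}$ is deterministic and $z$ is Gaussian. We have $x=z+Ag$, where $g\sim\gaus_d$ is independent of $z$. Define
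\[ m(z)=\pr_{g\sim\gaus_d}[z+Ag\in K]\;,\qquad\Delta_{\mathbf v}=\E_z[m(z)(1-m(z))]\;. \]

\begin{proposition}\label{prop:cover}
Given $\mathbf v$ of length $i$ and $\delta,\beta\in(0,1/4]$, one can construct a random hypothesis $H$ such that $\E R_+(H)\le2\beta$ and, for every clean $K\in\K_{d,k}$,
\[ \E\gamma(K\setminus H)\le\E_z\min\big(m(z),\,6\delta(1-m(z))\big)+5\beta\;. \]
Constructing and evaluating $H$ take time $d^{O(n)}2^{\poly(k/\delta)}(2^i/\beta)^{O(1)}$, with $n$ as in Proposition~\ref{prop:sep}.
\end{proposition}

\begin{proof}
\emph{Parameters.} Let $Q$ be a sufficiently large polynomial in $k/\delta$, and set
\[ \rho=Q\log(d/\beta),\qquad\tau=\rho^{-3},\qquad u=\tau\rho,\qquad t=\lceil(36k/\zeta)\log\rho\rceil+1,\qquad V=b^{t+1}\;. \]
The regions $R$ of Proposition~\ref{prop:sep} come from a class of VC dimension $d^{O(n)}$. By the $\eps$-net theorem~\cite{BEHW89}, a sample of size $N_0=d^{O(n)}(V/\beta)^2$ has the following property with probability at least $1-\beta/V$: every such region containing no negative sample has false positive error at most $\beta/V$.

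We have $\log(N_0V/\beta)\le\poly(k/\delta)(\log(d/\beta)+\log\rho)$, where the polynomial does not depend on $Q$. So for large $Q$,
\begin{equation}\label{eq:params}
\rho\ge2\sqrt k\;,\qquad e^{-\rho^2/8}\le\min\Big(\delta,\frac\beta{N_0V}\Big)\;,\qquad2u\le\frac\delta{80(k+\log(1/\beta))}\;.
\end{equation}
Also $V\le\rho^{\poly(k/\delta)}\le2^{\poly(k/\delta)}d/\beta$, because $(\log s)^a\le a^as$ for $a,s\ge1$.

\emph{A randomized predictor.} On input $x$, generate the root cell and grow a $b$-ary tree of cells of depth $t$ below it. At each node $\phi$, draw $N_0$ fresh samples from $D_\phi$, and apply Proposition~\ref{prop:sep} to the set $S$ of negative ones. This gives a region $R$ and a list of directions. The children of the node are its refinements along the listed directions. Accept $x$ if $\phi^{-1}(x)\in R$ at some node. The tree has at most $V$ nodes.

\emph{False positives.} Let $(x,y)\sim D$. Fix a position in the tree, and condition on the observations and samples along the path to it. By Lemma~\ref{lem:cells}(i), $(\phi^{-1}(x),y)\sim D_\phi$. Averaging over the conditioning, the probability that this node accepts and $y=-1$ is at most $2\beta/V$. The total over all nodes is at most $2\beta$.

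\emph{Missed mass.} Condition on the root cell and pass to its coordinates. The root is now the identity, and $K=\{x:U^\top x\in K_0\}$ is a clean set of mass $m=m(z)$. Let $K'=K^{-2u}$.

Consider a node, and write it as $\phi(g)=z+Ag$ in the new coordinates. Let $W=W_\tau(A)$, and let $W'$ be the orthogonal complement of $W$ in the row space of $U^\top A$. Put
\[ \widetilde K=\{g:z+AP_Wg\in K^{-u}\}\;,\qquad\mu=\gamma(\phi^{-1}(K'))\;. \]
The set $\widetilde K$ is a closed convex cylinder over $W$. Call $g$ \emph{typical} if $\|P_{W'}g\|\le\rho$. A typical $g$ has $\|U^\top A(g-P_Wg)\|\le u$, and hence
\[ \phi(g)\in K'\ \Longrightarrow\ g\in\widetilde K\ \Longrightarrow\ \phi(g)\in K\;. \]
Under $\gaus_d$, being typical has probability at least $1-\delta$ and is independent of membership in $\widetilde K$. Therefore
\begin{equation}\label{eq:compare}
\gamma(\widetilde K)\ge\mu-\delta\;,\qquad1-\gamma(\widetilde K)\le2(1-\mu)\;.
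\end{equation}

We follow one path from the root, and stop at a node if
\[ \text{(1) } \mu<2\delta,\qquad\text{(2) } 1-\gamma(R)\le2\delta(1-\mu),\qquad\text{or (3) one of its samples is not typical.} \]
Suppose that none of these holds. Then $S\cap\widetilde K=\emptyset$ almost surely. By \eqref{eq:compare}, $\gamma(\widetilde K)\ge\delta$ and alternative (a) of Proposition~\ref{prop:sep} fails for $\widetilde K$. So a listed direction has $\|P_Wv\|^2\ge\zeta$, and we move to the first such child. By Lemma~\ref{lem:cells}(iii), the path stops before depth $t$.

All these decisions depend only on the observations and samples along the path. By Lemma~\ref{lem:cells}(i), $\mu$ is the conditional probability that $x\in K'$, so it is a martingale. If we stop by (1) or (2), the conditional probability that $x\in K'$ and $x$ is rejected is at most $4\delta(1-\mu)$. We stop by (3) with probability at most $\beta$, by \eqref{eq:params}. Optional stopping gives
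\[ \pr[x\in K'\text{ and $x$ is rejected}]\le4\delta(1-\gamma(K'))+\beta\;. \]
By Lemma~\ref{lem:boundary} and \eqref{eq:params}, $\gamma(K\setminus K')\le\delta(1-m)+\beta$. So the probability that $x\in K$ and $x$ is rejected is at most $6\delta(1-m)+3\beta$. It is also at most $m$.

\emph{Running time.} Let $L=4^{i+t}(V/\beta)^2$. By Lemma~\ref{lem:cells}(ii), all nodes have $L_\phi\le L$ except with probability $\beta$. The nodes with $L_\phi\le L$ use at most $VN_0L$ samples from $D$ in expectation. We let the predictor reject as soon as it needs more than $VN_0L/\beta$ samples. This adds at most $2\beta$ to the missed mass and creates no false positives. Since $4^t\le V^2$, the time bound follows.

Finally, draw all samples and coins of the predictor in advance, and let $H$ be the set of inputs it then accepts. By Fubini's theorem, the two probabilities above equal $\E R_+(H)$ and $\E\gamma(K\setminus H)$.
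\end{proof}

\subsection{From Additive to Relative Error}\label{ssec:convex}

By Pr\'ekopa's theorem, $m(z)$ is log-concave in $z$. Its mean is $\gamma(K)$. The next lemma is the only place where the mass of $K$ enters the analysis.

\begin{lemma}\label{lem:relative}
Let $z$ be a Gaussian vector, possibly degenerate, and let $m=m(z)\in[0,1]$ be log-concave with $\E m\ge\alpha$. For $0<\delta\le\alpha$,
\[ \E\min(m,\delta(1-m))\le8\sqrt{\delta/\alpha}\;\E[m(1-m)]\;. \]
\end{lemma}

\begin{proof}
Let $\Delta=\E[m(1-m)]$, let $F$ be the cdf of $-\log m$, and let $s_0=\log(4/\alpha)$. The set $\{(z,s):-\log m(z)\le s\}$ is convex, so $F$ is log-concave by Pr\'ekopa's theorem. Since $\pr[m\ge\alpha/2]>0$, the function $F$ is positive near $s_0$. Let $\lambda\in[0,\infty)$ be the right derivative of $\log F$ at $s_0$. Concavity of $\log F$ gives, as measures,
\[ dF\ge\lambda F(s)\,ds\ \text{ on }[0,s_0]\;,\qquad dF\le\lambda\,ds\ \text{ on }(s_0,\infty)\;. \]
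By the first inequality, Fubini's theorem and the substitution $p=e^{-s}$,
\[ \Delta\ge\lambda\int_0^{s_0}e^{-s}(1-e^{-s})F(s)\,ds=\lambda\E\Big[\ind\{m\ge\tfrac\alpha4\}\int_{\alpha/4}^m(1-p)\,dp\Big]\ge\tfrac38\lambda\E\big[m-\tfrac\alpha4\big]\ge\frac{\lambda\alpha}4\;. \]
On the event $m<\alpha/4$ we bound the minimum by $\sqrt{\delta m}$. By the second inequality, this event contributes at most
\[ \lambda\sqrt\delta\int_{s_0}^\infty e^{-s/2}\,ds=\lambda\sqrt{\delta\alpha}\le4\sqrt{\delta/\alpha}\,\Delta\;. \]
On the event $m\ge\alpha/4$ we have $\delta(1-m)\le(4\delta/\alpha)m(1-m)$, which contributes at most $(4\delta/\alpha)\Delta$.
\end{proof}

\subsection{Random Walk to Update the Root Cell}\label{ssec:walk}

We now show how to improve $\mathbf v$ from a hypothesis whose distance to $K$ is much less than $\Delta_{\mathbf v}$. For $H\subseteq\R^d$, let $C(H)$ be the $d\times(d+1)$ matrix formed by the vector $\E[\ind_H(g)g]$ and the matrix $\E[\ind_H(g)(gg^\top-I)]$, where $g\sim\gaus_d$.

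\begin{lemma}\label{lem:chow}
Any two sets satisfy $\|C(H)-C(H')\|\le\sqrt{2\gamma(H\triangle H')}$. If $K$ is a closed convex cylinder over $W$, with $\dim W\le k$ and $\gamma(K)\in[1/4,3/4]$, then the columns of $C(K)$ lie in $W$ and $\|C(K)\|\ge1/(200k)$.
\end{lemma}

Set $\theta=c/k^2$, for a sufficiently small absolute constant $c>0$, and $\tau_0=(\theta\eps/(9k))^2$.

\begin{proposition}\label{prop:direction}
Let $K\in\K_{d,k}$. Suppose that $\Delta_{\mathbf v}\ge\eps$ and $\gamma(H\triangle K)\le\theta\Delta_{\mathbf v}$. There is an algorithm that, given $\mathbf v$, uses $\poly(d,|\mathbf v|,1/\eps)$ time and evaluations of $H$, and with probability at least $1/2$ returns a unit vector $v$ with $\|P_Wv\|^2\ge1/2$, where $W=W_{\tau_0}(A_{\mathbf v})$.
\end{proposition}

\begin{proof}
We shrink a random root cell isotropically until $H$ is balanced in it, and then apply Lemma~\ref{lem:chow}. No samples from $D$ are used.

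Write $A=A_{\mathbf v}$ and $\Delta=\Delta_{\mathbf v}$, and let the integer $J=\poly(k/\eps)$ be sufficiently large. Sample the center $z$ of the root cell and independent $\xi_1,\dots,\xi_{J^2}\sim\gaus_d$. Let $g_j=J^{-1}\sum_{l\le j}\xi_l$, $g=g_{J^2}$ and $x=z+Ag$, so that $x\sim\gaus_d$. For $0\le j\le j_*=J^2-J$, let $\mathcal F_j$ be generated by $z,\xi_1,\dots,\xi_j$. Given $\mathcal F_j$, we have $g\sim\gaus(g_j,\sigma_j^2I)$ with $\sigma_j^2=1-j/J^2\ge1/J$.

A \emph{trial} estimates $\pr[x\in H\mid\mathcal F_j]$ for $j=0,\dots,j_*$ by independent sampling, so that all estimates are within $0.05$ except with probability $\eps/100$. It \emph{succeeds} at the first index $\ell$ whose estimate lies in $[0.35,0.65]$, if there is one.

Define the error variable
\[ e=|\ind_H(x)-\ind_K(x)|+|\ind_K(x)-\ind_K(z+AP_Wg)|\;. \]
By \eqref{eq:perturb} and the choice of $\tau_0$, we have $\E e\le\theta\Delta+\theta\eps\le2\theta\Delta$. Consider the martingales $m_j=\pr[x\in K\mid\mathcal F_j]$ and $e_j=\E[e\mid\mathcal F_j]$. They have the following properties.
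\begin{itemize}[leftmargin=*,itemsep=0pt]
\item $|\ind_K(x)-m_0|\ge1/2$ with probability at least $\E\min(m_0,1-m_0)\ge\Delta$.
\item By \eqref{eq:perturb}, $\E(\ind_K(x)-m_{j_*})^2\le\pr[\ind_K(x)\ne\ind_K(z+Ag_{j_*})]\le9kJ^{-1/4}$. So $|\ind_K(x)-m_{j_*}|<1/2$ except with probability $36kJ^{-1/4}$.
\item The variable $m_j$ is $(1/\sigma_j)$-Lipschitz in $g_j$, hence $J^{-1/2}$-Lipschitz in $\xi_j$. So $|m_j-m_{j-1}|\le0.1$ for all $j$, except with probability $2J^2e^{-J/200}$.
\item By Doob's inequality, $\max_je_j\le0.05$ except with probability $40\theta\Delta$.
\end{itemize}
If all four events occur, then $m_j$ crosses $1/2$ and so visits $[0.45,0.55]$. If the estimates are also accurate, the trial succeeds. Thus a trial succeeds with probability at least $\Delta/2$. We run $\lceil20/\eps\rceil$ trials and keep the first successful one, which exists with probability at least $0.99$.

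Optional stopping gives $\E[e_\ell\mid\text{success}]\le2\theta\Delta/(\Delta/2)=4\theta$. So, given success, with probability at least $0.88$ the estimates are accurate and $e_\ell\le40\theta$. In that case, define
\[ H^\circ=\{w:z+A(g_\ell+\sigma_\ell w)\in H\}\;,\qquad K^\circ=\{w:z+AP_W(g_\ell+\sigma_\ell w)\in K\}\;. \]
Then $\gamma(H^\circ\triangle K^\circ)\le40\theta$ and $\gamma(H^\circ)\in[0.3,0.7]$. Hence $K^\circ$ is a closed convex cylinder over $W$ with mass in $[1/4,3/4]$.

Using $\poly(d)$ evaluations of $H$, compute $\widehat C$ such that $\|\widehat C-C(H^\circ)\|\le1/(4000k)$ with probability $0.99$. For small $c$, Lemma~\ref{lem:chow} gives $\|\widehat C-C(K^\circ)\|\le\|C(K^\circ)\|/10$. Return a top left singular vector $v$ of $\widehat C$. It satisfies
\[ \|P_Wv\|\,\|C(K^\circ)\|\ge\|v^\top C(K^\circ)\|\ge0.8\,\|C(K^\circ)\|\;.\qedhere \]
\end{proof}

We can now state the algorithm. For the moment it is given a lower bound $\alpha$ on the mass of $K$.

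\begin{center}
\fbox{\parbox{5.8in}{
\textbf{Algorithm 1: Reliably Learning Convex Sets with Gaussian Marginals}\smallskip

\textbf{Input:} $k$, $\eps$, $\alpha$, and sample access to $D$.\quad\textbf{Output:} a hypothesis $H$.
\begin{enumerate}[leftmargin=8mm,itemsep=1pt]
\item Set $\delta=\alpha\theta^2/(6\cdot256^2)$, $\beta=\eps/80$ and $T=\lceil24k\log(1/\tau_0)\rceil+1$. Start with the empty set as the only candidate.
\item Repeat $\lceil10\cdot3^T/\eps\rceil$ times: let $\mathbf v$ be the empty sequence, and perform $T$ rounds of the following.
\begin{enumerate}
\item Build $H$ from $\mathbf v$ by Proposition~\ref{prop:cover}, and add it to the candidates.
\item Run the algorithm of Proposition~\ref{prop:direction} on $\mathbf v$ and $H$. Append its output to $\mathbf v$ (an arbitrary unit vector if no trial succeeds).
\end{enumerate}
\item Estimate $R_+(H)$ and $\gamma(H)$ to within $\eps$ for every candidate. Among those with estimated $R_+$ at most $2\eps$, return one with the largest estimated mass.
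\end{enumerate}}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a clean $K\in\K_{d,k}$ with $\gamma(K)\ge\alpha^*-\eps$. First suppose that the input $\alpha$ of Algorithm~1 is at most $\gamma(K)$. Call $H$ \emph{good} if $R_+(H)\le\eps$ and $\gamma(H)\ge\gamma(K)-\eps$.

Consider one round, and condition on the past. Proposition~\ref{prop:cover} and Lemma~\ref{lem:relative}, the latter applied with $6\delta$, give $\E\gamma(K\setminus H)\le\theta\Delta_{\mathbf v}/32+5\beta$. By Markov's inequality, with probability at least $3/4$,
\[ R_+(H)\le16\beta\le\eps\qquad\text{and}\qquad\gamma(K\setminus H)\le\theta\Delta_{\mathbf v}/4+\eps/2\;. \]
Suppose that this happens and $H$ is not good. Then $\gamma(K\setminus H)>\gamma(H\setminus K)+\eps$. This implies $\Delta_{\mathbf v}\ge\eps$, and also
\[ \gamma(H\triangle K)\le2\gamma(K\setminus H)-\eps\le\theta\Delta_{\mathbf v}\;. \]
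So Proposition~\ref{prop:direction} applies. Thus, with probability at least $3/8$, the round either produces a good candidate or appends a vector $v$ with $\|P_{W_{\tau_0}(A_{\mathbf v})}v\|^2\ge1/2$. By Lemma~\ref{lem:cells}(iii), the second outcome cannot occur $T$ times. Each repetition of Step 2 therefore produces a good candidate with probability at least $3^{-T}$.

Let Step 3 have failure probability at most $\eps/100$. Then, except with probability $\eps/50$, the output has $R_+(H)\le3\eps$ and $\gamma(H)\ge\gamma(K)-3\eps$. The bound on $R_+$ does not require $\alpha\le\gamma(K)$. Since $2^T=(k/\eps)^{O(k)}$ and $\delta=\Omega(\alpha/k^4)$, the running time is $d^{\poly(k)/\alpha^2}2^{\poly(k/\alpha)}(1/\eps)^{O(k)}$.

To remove the knowledge of $\alpha$, run Algorithm~1 with inputs $\alpha'=1/2,1/4,\dots$. Stop when the estimated mass of the output is at least $\alpha'$, or when $\alpha'\le\eps$. By a union bound, all runs behave as above with probability at least $9/10$. If the last run has $\alpha'\le\gamma(K)$, then $\gamma(H)\ge\gamma(K)-3\eps$. Otherwise $\gamma(H)\ge\alpha'-\eps\ge\gamma(K)-\eps$. In both cases \eqref{eq:id} gives $R_-(H)\le\opt+7\eps$. We stop no later than the first $\alpha'\le\max(\gamma(K)-4\eps,\eps)$, so every run has $\alpha'=\Omega(\max(\alpha^*,\eps))$. Replacing $\eps$ by $\eps/7$ proves the theorem.
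\end{proof}

\section{Matching SQ Lower Bound and the Need for Convexity}\label{sec:lb}

This section proves Theorem~\ref{thm:lb}. An SQ algorithm submits functions $\psi:\R^d\times\{\pm1\}\to[-1,1]$, and receives $\E_D\psi$ up to an additive tolerance. We first construct one-dimensional labels, and then hide them along an unknown direction as in~\cite{DKS17,DKPZ21}. The half-line case of the next lemma is due to~\cite{DRZ24}.

\begin{lemma}\label{lem:match}
Let $I\subset\R$ have sufficiently small Gaussian mass $a$. There is a function $G:\R\to[-1,1]$ that equals $1$ on $I$ and is orthogonal to all polynomials of degree less than $n$, where $n=\Omega(1/a^2)$ if $I$ is a symmetric interval and $n=\Omega(\log(1/a))$ if $I$ is a half-line.
\end{lemma}

\begin{proof}
It suffices to show that $\E[|p|\ind_I]\le\frac12\E|p|$ whenever $\deg p<n$. Indeed, the functional $p\ind_{I^c}\mapsto-\E[p\ind_I]$ then has norm at most $1$ on a subspace of $L^1(I^c,\gamma)$. By the Hahn--Banach theorem it is represented by a function on $I^c$ that is bounded by $1$. We extend this function by $1$ on $I$.

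For a half-line, hypercontractivity gives $\E[|p|\ind_I]\le\sqrt a\,\|p\|\le3^n\sqrt a\,\E|p|$, which suffices.

For an interval, the function $f(s)=p(s)e^{-s^2/2}$ lies in the span of the Hermite functions $h_0,\dots,h_{n-1}$, which are orthonormal for Lebesgue measure. Mehler's formula gives $\sum_jr^jh_j(s)^2\le(\pi(1-r^2))^{-1/2}$. With $r=1-1/n$ this yields $\sum_{j<n}h_j(s)^2\le2\sqrt n$. Hence $\sup f^2\le2\sqrt n\int f^2$, and so $\sup|f|\le2\sqrt n\int|f|$. The interval has length at most $3a$, so $\int_I|f|\le6a\sqrt n\int|f|$. Take $n=\lfloor1/(144a^2)\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
For (i), let $X=\R^d$ and $a=\alpha$. For (ii) and (iii), let $X=\{x_1<0\}$ and $a=8\eps$. Let $I$ have mass $a$; it is a symmetric interval in (i) and (ii), and a half-line in (iii). Take $G$ and $n$ from Lemma~\ref{lem:match}. Let $\mathcal U$ be a set of $2^{\Omega(\sqrt d)}$ unit vectors orthogonal to the first axis, with pairwise inner products at most $d^{-1/4}$ in absolute value. A random set has this property.

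For $u\in\mathcal U$, put $f_u(x)=\ind_X(x)G(\langle u,x\rangle)$. Let $D_u$ have $y=1$ outside $X$ and $\E[y\mid x]=f_u(x)$ on $X$. Let $D_0$ have $y=1$ outside $X$ and uniform labels on $X$. The set $X^c\cup\{x:\langle u,x\rangle\in I\}$ is clean for $D_u$. Its mass is $\gamma(X^c)+a'$, where $a'=a\gamma(X)\ge4\eps$. In (ii) and (iii) we also have $\pr[y=-1]=1/4$. So $D_u$ satisfies the promise in each case.

By the Hermite expansion of $G$, we have $|\langle f_u,f_{u'}\rangle|\le\kappa:=d^{-n/4}$ for $u\ne u'$. Write a query as $\psi_0(x)+y\psi_1(x)$ with $|\psi_1|\le1$. Its expectations under $D_u$ and $D_0$ differ by $\langle\psi_1,f_u\rangle$. Suppose that this exceeds $\sqrt{2\kappa}$ in absolute value for $s$ vectors $u$. Cauchy--Schwarz applied to the signed sum of these $f_u$ gives $s\sqrt{2\kappa}\le\sqrt{s+s^2\kappa}$, so $s\le1/\kappa$.

Consider a learner that makes at most $\kappa|\mathcal U|/10-1=2^{d^{\Omega(1)}}$ queries, each of tolerance at least $\sqrt{2\kappa}$. Fix its coins, answer according to $D_0$, and let $H$ be its output. Count $R_+(H)$ as one more query. For at least $9/10$ of the vectors $u$, all answers are valid for $D_u$, and under $D_u$ we have $R_+(H)\ge\gamma(H\cap X)/2-\sqrt{2\kappa}$.

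If $H$ were $\eps$-reliable for such a $D_u$, then \eqref{eq:id} would give $\gamma(H\cap X)\ge a'-\eps\ge3a'/4$. For large $d$ this implies $R_+(H)>a'/4\ge\eps$, a contradiction. Averaging over the coins, the learner fails with probability at least $9/10$ on some $D_u$.
\end{proof}

\section{Conclusions and Open Problems}

For low-dimensional convex sets, the dimension exponent of positive reliable learning is controlled by the mass of the optimal set, and the dependence on $1/\eps$ is polynomial. Three questions remain. Our analysis stops as soon as any almost clean set is large enough; can a convex hypothesis be found in the same time? We have not optimized the dependence on $k$; for intersections of $k$ halfspaces of constant mass, can the exponent of $d$ be polylogarithmic in $k$ and still independent of $\eps$? Finally, does the result extend to convex sets of full intrinsic dimension, such as ellipsoids?

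\begin{thebibliography}{DKKTZ22}\small\setlength{\itemsep}{0pt}
\bibitem[Bal93]{Bal93} K.~Ball. The reverse isoperimetric problem for Gaussian measure. \emph{Discrete Comput. Geom.}, 1993.
\bibitem[BEHW89]{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
\bibitem[CGT11]{CGT11} L.~Colzani, G.~Gigante, G.~Travaglini. Trigonometric approximation and a general form of the Erd\H{o}s--Tur\'an inequality. \emph{Trans. Amer. Math. Soc.}, 2011.
\bibitem[DIKM26]{DIKM26} I.~Diakonikolas, G.~Iakovidis, D.~Kane, M.~Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264, 2026.
\bibitem[DKKTZ21]{DKKTZ21} I.~Diakonikolas, D.~Kane, V.~Kontonis, C.~Tzamos, N.~Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. \emph{COLT}, 2021.
\bibitem[DKKTZ22]{DKKTZ22} I.~Diakonikolas, D.~Kane, V.~Kontonis, C.~Tzamos, N.~Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. \emph{STOC}, 2022.
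\bibitem[DKM26]{DKM26} I.~Diakonikolas, D.~Kane, M.~Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
\bibitem[DKN10]{DKN10} I.~Diakonikolas, D.~Kane, J.~Nelson. Bounded independence fools degree-2 threshold functions. \emph{FOCS}, 2010.
\bibitem[DKPZ21]{DKPZ21} I.~Diakonikolas, D.~Kane, T.~Pittas, N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. \emph{COLT}, 2021.
\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~Kane, A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem[DKS18]{DKS18} I.~Diakonikolas, D.~Kane, A.~Stewart. Learning geometric concepts with nasty noise. \emph{STOC}, 2018.
\bibitem[DRZ24]{DRZ24} I.~Diakonikolas, L.~Ren, N.~Zarifis. Reliable learning of halfspaces under Gaussian marginals. arXiv:2411.11238, 2024.
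\bibitem[DS21]{DS21} A.~De, R.~Servedio. Weak learning convex sets under normal distributions. \emph{COLT}, 2021. See also arXiv:1911.00178.
\bibitem[Dud74]{Dud74} R.~Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 1974.
\bibitem[Eld13]{Eld13} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 2013.
\bibitem[KKM12]{KKM12} A.~Kalai, V.~Kanade, Y.~Mansour. Reliable agnostic learning. \emph{J. Comput. Syst. Sci.}, 2012.
\bibitem[KKMS08]{KKMS08} A.~Kalai, A.~Klivans, Y.~Mansour, R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 2008.
\bibitem[KOS08]{KOS08} A.~Klivans, R.~O'Donnell, R.~Servedio. Learning geometric concepts via Gaussian surface area. \emph{FOCS}, 2008.
\bibitem[KT14]{KT14} V.~Kanade, J.~Thaler. Distribution-independent reliable learning. \emph{COLT}, 2014.
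\bibitem[PSW26]{PSW26} L.~Pesenti, L.~Slot, M.~Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027, 2026.
\bibitem[Vem10]{Vem10} S.~Vempala. Learning convex concepts from Gaussian distributions with PCA. \emph{FOCS}, 2010.
\end{thebibliography}

\appendix

\section{Additional Preliminaries}\label{app:prelims}

\begin{proof}[Proof of Lemma~\ref{lem:boundary}]
We may work in $\R^k$. If $\gamma(K)\le0.9$, Fact~\ref{fact:ball} gives $\gamma(K\setminus K^{-u})\le8ku\le\kappa/10\le\kappa(1-\gamma(K))$.

Otherwise $K\supseteq B(0,1)$, so $(1-u)K\subseteq K^{-u}$ by convexity. Hence $1-\gamma(K^{-u})\le\pr[w\notin K]$, where $w=x/(1-u)$ and $x\sim\gaus_k$. The density of $w$ with respect to $\gamma$ is at most $e^{u\|w\|^2}$. For $\rho^2=32(k+\log(1/\beta))$ we have $\pr[\|w\|>\rho]\le\beta$ and $e^{u\rho^2}\le1+\kappa$. Therefore $1-\gamma(K^{-u})\le(1+\kappa)(1-\gamma(K))+\beta$.
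\end{proof}

\section{Omitted Proofs from Section~\ref{sec:alg}}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:poly}}

We first construct a band-limited function with the required properties, and then truncate its Taylor series. Let $s=\delta/(800k)$ and $\eta=1/(1000k)$. Fact~\ref{fact:ball}, and Lemma~\ref{lem:boundary} with $\kappa=1$ and $\beta=e^{-4k}$, give
\[ \gamma(K^{-2s})\ge0.9m\;,\qquad1-\gamma(K^{-2s})\le3(1-m)\;. \]
Let $Z\in\R^k$ have independent coordinates with density proportional to $(\sin(\lambda t)/t)^4$. Its characteristic function vanishes outside $[-4\lambda,4\lambda]^k$, and $\E\|Z\|^2=3k/(4\lambda^2)$. Choose $\lambda=O(k^2/\delta)$ so that $\E\|Z\|^2=\eta s^2$. Define
\[ \psi(x)=\Big(1+\frac{\dist(x,K^{-s})}s\Big)^{-2},\qquad\Psi(x)=\E\psi(x+Z),\qquad f(x)=\pr[x+Z\notin K^{-s}]+18\eta\Psi(x)\;. \]

If $x\notin K$, then $r=\dist(x,K^{-s})\ge s$, and $\pr[x+Z\in K^{-s}]\le\eta s^2/r^2$. With probability at least $1/2$ we have $\|Z\|\le s$, and then $\psi(x+Z)\ge s^2/(9r^2)$. So $f\ge1$ outside $K$. On $K^{-2s}$ we have $f\le\eta+18\eta\le0.1$. Everywhere we have $0\le f\le1+18\eta\Psi$ and $\Psi\le1$. Thus $F=f^k$ satisfies
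\[ F\ge1\text{ outside }K\;,\qquad F\le10^{-k}\text{ on }K^{-2s}\;,\qquad0\le F\le1+36k\eta\Psi\le2\text{ everywhere}\;. \]

By Fact~\ref{fact:ball}, $\gamma(\dist(x,K^{-s})\le ts)\le m+8kts\le m(1+t)$. Hence $\E\psi\le\int_0^\infty2(1+t)^{-3}m(1+t)\,dt=2m$. Since $\psi(x+Z)\le(1+\|Z\|/s)^2\psi(x)$, we have $\Psi\le4\psi$, and so $\E\Psi\le8m$. It follows that
\begin{align*}
\E F&\le1-0.9\,\gamma(K^{-2s})+288k\eta m\le1-m/2\;,\\
\E F^2&\le12(1-m)+100^{-k}\le13(1-m)\;.
\end{align*}

The function $f$ is the convolution of a bounded function with the density of $Z$. So the Fourier transform of $F$ is supported in the ball of radius $\Lambda=4\lambda k^{3/2}=O(k^{7/2}/\delta)$. By Bernstein's inequality for band-limited functions, every derivative of $F$ of order $n$ along a unit vector is at most $2\Lambda^n$ in absolute value.

Let $n$ be even, and let $p_0$ be the Taylor polynomial of $F$ at the origin of degree $n-1$. Then $|F-p_0|\le p_1$, where $p_1(x)=2(\Lambda\|x\|)^n/n!$ is a polynomial. So $p=p_0+p_1$ satisfies $F\le p\le F+2p_1$. Since $\E\|x\|^{2n}\le(k+2n)^n$, a sufficiently large $n=O(\Lambda^2)$ gives
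\[ \|p-F\|\le4\Big(\frac{e\Lambda\sqrt{k+2n}}n\Big)^n\le\min(\delta/4,\,e^{-2k})\;. \]
Hence $p\ge1$ outside $K$, $\E p\le1-m/4$, and $\|p\|\le(\sqrt{13}+1)\sqrt{1-m}\le5\sqrt{1-m}$.\qed

\subsection{Proof of Lemma~\ref{lem:chow}}

For unit vectors $v\in\R^d$ and $(a,w)\in\R\times\R^d$, the polynomial $a\langle v,g\rangle+\langle v,g\rangle\langle w,g\rangle-\langle v,w\rangle$ has second moment $a^2+\|w\|^2+\langle v,w\rangle^2\le2$. The first claim follows by Cauchy--Schwarz.

The columns of $C(K)$ lie in $W$ because $P_{W^\perp}g$ is a standard Gaussian independent of $P_Wg$. We may therefore work in $W$. Let $r=1/10$.

If $B(0,r)\not\subseteq K$, then $K\subseteq\{\langle w,g\rangle\le r\}$ for some unit vector $w$. Since $\pr[|\langle w,g\rangle|\le r]\le0.08$, we get $\E[\ind_K(g)\langle w,g\rangle]\le0.08r-(0.25-0.08)r=-0.009$.

Otherwise $(1+s)K\supseteq K+B(0,sr)$ for all $s>0$, by convexity. Gaussian isoperimetry gives $\gamma((1+s)K)\ge\Phi(\Phi^{-1}(\gamma(K))+sr)$, with equality at $s=0$. Differentiating there,
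\[ \E\big[\ind_K(g)(\dim W-\|g\|^2)\big]\ge r\,\Phi'(\Phi^{-1}(1/4))\ge0.03\;. \]
So $\E[\ind_K(g)(gg^\top-I)]$ has an eigenvalue at most $-0.03/k$. In both cases $\|C(K)\|\ge1/(200k)$.\qed

\end{document}
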